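# Fair Clustering and Facility Location with Hard Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Can every group be served well when no facility may be overfilled? Abbasi, Bhaskara and Venkatasubramanian approximated fair facility location when all capacities are equal and may be slightly exceeded. They left open the cases of hard and of unequal capacities. We resolve both, and find that the answer for hard capacities depends on how the groups are specified.

Our main result is a constant factor approximation when *every* group of at least a given size is protected, with arbitrary hard capacities and opening costs. One absolute constant covers all group sizes, down to a single client. We obtain a similar guarantee for clustering with $(1+\epsilon)k$ centers. The method also solves simultaneous source location with the optimal number of sources and constant congestion, where earlier bounds were polylogarithmic. When the groups are listed in the input, we give a constant factor approximation for unequal capacities with slack, and prove that no constant factor is possible without slack unless P = NP.

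## 1 Introduction

A clustering represents a group well if the members of that group are, on average, close to their centers. Abbasi et al. [1] proposed minimizing the largest such average, with the placement of polling sites as a motivating application. Since a polling site can hold only so many voters, they also studied capacities. Their algorithm needs a common capacity $U$, and may send $(1+\epsilon)U$ voters to a site.

To see why hard capacities are difficult, picture a long row of full polling sites, with one extra voter at the left end and a vacancy at the right end. That voter could walk the whole row, or each site could pass one voter to its neighbor. The total distance is the same, and algorithms for total distance freely replace the second plan by the first. A fair algorithm cannot do this. It has to use long chains of displaced voters, and each site can pass along only as many voters as it holds. A location problem thus becomes a problem about congestion in a network.

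### 1.1 Our contributions

We distinguish *named* groups, which are listed in the input, from *anonymous* groups, where every set of at least $\ell$ clients is protected.

Our main result (Theorem 8) is a constant factor approximation for facility location with anonymous groups, arbitrary hard capacities and arbitrary opening costs. It follows from a guarantee for **every nondecreasing function of distance**, with constants that do not depend on how fast the function grows. In particular, we can meet an opening budget and a limit on the longest trip, each within a constant factor.

The same method applies when the capacities are on roads. We find the optimal number of sources that serve all demands in an undirected network, with constant congestion (Theorem 12).

For $k$-clustering with arbitrary hard capacities, we obtain a constant factor for the same objectives using $(1+\epsilon)k$ centers (Theorem 5). This includes capacitated $k$-means in general metrics.

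For named groups we answer both capacity questions of [1]. Unequal capacities admit an $O(1/\epsilon)$ approximation with slack $1+\epsilon$ (Theorem 10). Hard capacities, even equal ones, force a logarithmic ratio for facility location and a polynomial ratio for $k$-median (Theorem 13).

All our algorithms are deterministic. We have not optimized the constants, which are large.

### 1.2 Related Work

The min-max group objective was proposed as a fairness criterion in [1] and [2]. Without capacities, fair $k$-median with $m$ groups has an $O(\log m/\log\log m)$ approximation [3].

For total distance, facility location with hard capacities has constant factor algorithms based on local search [4] and on linear programming [5]. Abrams et al. [6] treated unequal capacities with slack. Capacitated $k$-center, which has no opening costs, admits a 9-approximation [7]. We know of no earlier constant factor result that combines arbitrary hard capacities and opening costs with a worst-client or worst-group objective.

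Li [8] approximated capacitated $k$-median with $(1+\epsilon)k$ centers, allowing a location to be opened repeatedly. Dai and Li [9] removed the repetitions, with ratio $O(\epsilon^{-5})$. Cheng, Mo and Ding [10] treat $k$-means, assuming either equal capacities, or low dimension and repeated openings. Dai, Li and Peng [11] handle all monotone symmetric norms, in time that is fixed-parameter tractable in $k$.

Andreev et al. [12] introduced simultaneous source location and obtained congestion $O(\log^2 n\log\log n)$ by approximating the network with a tree.

## 2 Fair Clustering with Capacities

We are given a set $X$ of $n$ clients and a set $\mathcal L$ of locations in a metric space with distance $d$. Points may coincide. Location $v$ has a positive integer capacity $U_v\le n$ and an opening cost $f_v\ge0$. A *solution* is a set $S\subseteq\mathcal L$ and an assignment $g:X\to S$ with $|g^{-1}(v)|\le U_v$ for all $v$. All data are rational. For a vector $x$ we write $x(A)=\sum_{v\in A}x_v$.

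### 2.1 The cost to a group

**Definition 1 (Named groups [1]).** Given a partition $X_1,\dots,X_m$ of $X$, the cost of $g$ is $\max_i\frac1{|X_i|}\sum_{u\in X_i}d(u,g(u))$.

**Definition 2 (Anonymous groups).** For $1\le \ell\le n$, let
$$W_\ell(g)=\max_{G\subseteq X,\ |G|\ge\ell}\ \frac1{|G|}\sum_{u\in G}d(u,g(u)).$$
An *anonymous objective* is a nonnegative combination of the $W_\ell$, or the $p$-norm of the distances for an integer $p\geq 1$.

Thus $W_1$ is the longest trip and $W_n$ is the average trip. The analogous idea in supervised learning is fairness without demographics [13]. In facility location we add $f(S)$ to the objective, absorbing the factor $1/n$ of [1] into $f$.

### 2.2 Fairness using penalties

**Definition 3 (Penalty).** A *penalty* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty]$ that can be evaluated in polynomial time. We write
$$\mathrm{cost}^\beta_\varphi(g)=\sum_u\varphi\big(d(u,g(u))/\beta\big),\qquad \mathrm{cost}_\varphi=\mathrm{cost}^1_\varphi,\qquad c_{uv}=\varphi(d(u,v)).$$

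We use only one property of penalties. For positive weights $a_i$,
$$t\le\sum_i a_it_i\ \text{ and }\ \sum_i a_i\le\beta\quad\Longrightarrow\quad\varphi(t/\beta)\le\sum_i\varphi(t_i),\tag{1}$$
because $t/\beta\le\max_i t_i$. The following is the usual thresholding argument [14].

**Observation 4.** *For an anonymous objective $N$, we can list polynomially many penalties with the following property. For every assignment $g^*$, some listed $\varphi$ has $\mathrm{cost}_\varphi(g^*)\le1$, and for $\alpha\ge1$, $\mathrm{cost}_\varphi^\beta(g)\le\alpha$ implies $N(g)\le O(\alpha\beta)\,N(g^*)$.*

*Proof.* If $N(g^*)=0$, take $\varphi(0)=0$ and $\varphi=\infty$ elsewhere. For the $p$-norm, guess $V\in[N(g^*),2N(g^*)]$ and take $(t/V)^p$. If $p>\log_2 n$, use $W_1$ instead, losing a factor of two.

For $N=\sum w_\ell W_\ell$, we may assume that each $\ell$ is a power of two, again losing a factor of two. Let $V_\ell$ be $W_\ell(g^*)$ rounded up to a power of two. Since $V_{2\ell}\in\{V_\ell,V_\ell/2\}$, there are polynomially many possible sequences.

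Put $\varphi_\ell(t)=t/(\ell V_\ell)$ for $t>V_\ell$, and $0$ otherwise. Fewer than $\ell$ clients travel more than $V_\ell$ under $g^*$, so $\mathrm{cost}_{\varphi_\ell}(g^*)\le1$. Also $W_\ell(g)\le\beta V_\ell(1+\mathrm{cost}^\beta_{\varphi_\ell}(g))$. Now average the $\varphi_\ell$ with weights proportional to $w_\ell V_\ell$. ∎

### 2.3 Standard tools

We assume that the optimum $\mathrm{Opt}$ is finite, omit variables of infinite cost, and set $0\cdot\infty=0$.

**Guessing.** Our algorithms take a number $Z>0$, and return a solution of cost at most $\alpha Z$ whenever $Z\ge\mathrm{Opt}$. Start with $Z$ so small that this bound forces cost zero, and double $Z$ until the algorithm succeeds. This loses a factor of two.

**Filtering [15, 16].** For a fractional assignment $z$ with $c\cdot z\le Z$, the *median radius* $r_u$ is the least radius around $u$ that contains at least half of its assignment. At least half lies at distance $r_u$ or more, so
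$$\sum_u\varphi(r_u)\le2Z.\tag{2}$$

**Flows [17].** In an undirected graph with capacities $w$, let $w(A,A')$ be the capacity between disjoint sets, and let $\partial_w(A)$ be the capacity leaving $A$. We use the following form of the max-flow min-cut theorem.

> **(F)** There is a flow with net outflow at least $b_v$ at every vertex $v$ if and only if $b(A)\le\partial_w(A)$ for all $A$.

A maximizer of $b(A)-\partial_w(A)$ can be found by a minimum cut computation. We also use the integrality of minimum cost flows, and the total unimodularity of interval and network matrices.

## 3 Approximation algorithms for capacitated $k$-clustering

In this section there are no opening costs, and $\mathrm{Opt}$ is the least $\mathrm{cost}_\varphi$ of a solution with $|S|\le k$.

**Theorem 5.** *For every penalty $\varphi$ and every $\epsilon\in(0,1]$, we can find a solution with*
$$|S|\le(1+\epsilon)k,\qquad \mathrm{cost}_\varphi^{\beta}(g)\le O(\epsilon^{-2})\,\mathrm{Opt},\qquad \beta=O(1/\epsilon),$$
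*in time polynomial in the input size and $1/\epsilon$. The resulting ratio is $O(\epsilon^{-3})$ for every anonymous objective, including $k$-median, and $O(\epsilon^{-4})$ for $k$-means.*

### 3.1 Anchors and regions

Solve the LP with constraints $\sum_vz_{uv}=1$, $0\le z_{uv}\le y_v$, $y(\mathcal L)\le k$ and $c\cdot z\le Z$. Scan the clients by increasing median radius. Keep a client if its ball shares no location with the balls already kept. This gives a set $H$ of at most $2k$ *anchors*, and each client $u$ has an anchor $h(u)$ within distance $2r_u$.

Let $D_a=|h^{-1}(a)|$, let $a(v)$ be the anchor nearest to location $v$, and put $\psi(t)=\varphi(t/6)$. Both $d(v,a(v))$ and $d(h(u),a(v))$ are at most $2d(u,v)+4r_u$. By (1),
$$\psi(d(v,a(v))),\ \ \psi(d(h(u),a(v)))\ \le\ c_{uv}+\varphi(r_u).\tag{3}$$
For an integer vector $x\ge0$ on $H$ with total $n$, let $T(x)$ be the least cost of transporting $D$ to $x$ at unit costs $\psi(d(a,a'))$.

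As in [8, 9], we group the anchors using Kruskal's algorithm. Let $q=\lceil4/\epsilon\rceil$. Let $\mathcal A$ consist of the components that arise and have at most $q$ anchors, including singletons and excluding $H$. Put $\mathrm{gap}(A)=d(A,H\setminus A)$. This is the length of the edge that next merges $A$.

We arrange $\mathcal A$ by inclusion into a forest, and add roots called *regions*, which partition $H$. The forest will have this property:

> (∗) Each internal node has a *hub* anchor that is within $3q\cdot\mathrm{gap}(A)$ of every anchor in each child $A$.

For a component with at most $q$ anchors, any of its anchors is a hub. If $|H|\le q$, we take $H$ as the only region.

Otherwise, for each maximal $A\in\mathcal A$, draw a ball of radius $q\cdot\mathrm{gap}(A)$ around one of its anchors. The next component containing $A$ has more than $q$ anchors, joined by edges of length at most $\mathrm{gap}(A)$. So the ball contains more than $q$ anchors. Choose balls with disjoint anchor sets greedily, by increasing radius. Attach each maximal $A$ to a chosen ball that meets its own ball and is no larger. The sets attached to one ball form a region, with the center as hub. Then (∗) holds, and there are at most $2k/q\le\epsilon k/2$ regions.

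Define the *imbalance*
$$I(x)=\sum_{A\in\mathcal A}\psi(\mathrm{gap}(A))\,|x(A)-D(A)|.$$
A unit moving from $a$ to $a'$ crosses at most $2q$ members of $\mathcal A$, each with gap at most $d(a,a')$. Hence
$$I(x)\le2q\,T(x).\tag{4}$$

**Lemma 6.** *If $x$ and $x'$ have equal totals on every region, then we can turn $x$ into $x'$ by moving each unit at most once, so that the distances $t$ of the moves satisfy $\sum\psi(t/(6q))\le I(x)+I(x')$.*

*Proof.* Match surplus units to missing units from the bottom of the forest upward. Exactly $|x(A)-x'(A)|$ units remain unmatched within $A$. A pair matched at a node comes from two different children $A,A'$. By (∗) and (1), it contributes at most $\psi(\mathrm{gap}(A))+\psi(\mathrm{gap}(A'))$. Sum over all pairs. ∎

### 3.2 Choosing the loads

Let $G:\mathbb Z\to\mathbb R\cup\{\infty\}$ be finite at finitely many points, and let $\hat G$ be its lower convex envelope. Call $G$ *nearly convex* if $G\le\hat G+1$ on $\mathbb Z$. The next lemma is a one-dimensional form of the Shapley–Folkman lemma.

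**Lemma 7.** *Near convexity is preserved by adding a convex function, and by the convolution $G(t)=\min_s\{G_1(s)+G_2(t-s)\}$.*

*Proof.* If $J$ is convex, then $\hat G+J$ is a convex lower bound on $G+J$, and is within $1$ of it.

For the convolution, $\min_{s\in\mathbb R}\{\hat G_1(s)+\hat G_2(t-s)\}$ is a convex lower bound on $G(t)$. The minimum is attained with one of the two arguments at a breakpoint or endpoint of its envelope. That argument is an integer at which $\hat G_i=G_i$. The other argument is then also an integer, and loses at most $1$. ∎

*Proof of Theorem 5.* Let $\mu=\epsilon k/(30qZ)$. Given integer loads $0\le n_v\le U_v$, put $x_a=\sum_{a(v)=a}n_v$ and $J=\sum_vn_v\,\psi(d(v,a(v)))$. The *price* of the loads is
$$|\{v:n_v>0\}|+\mu J+\mu I(x).$$
The price splits over regions. Let $G_\Gamma(t)$ be the least price in region $\Gamma$ when its total load is $t$.

The price of a single location is nearly convex. We build $G_\Gamma$ from these functions by convolving up the forest and adding the convex imbalance terms. So $G_\Gamma$ is computable in polynomial time, and is nearly convex by Lemma 7.

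Find an integer vector $\bar x$ minimizing
$$\sum_\Gamma\hat G_\Gamma(\bar x(\Gamma))+2q\mu\,T(\bar x).$$
This is a minimum cost flow problem with convex costs and integer breakpoints. By (2) and (3), the loads of an optimal solution have $J\le3Z$ and $T\le3Z$. By (4), the minimum is therefore at most $k+15q\mu Z=k+\epsilon k/2$.

In each region, choose loads attaining $G_\Gamma(\bar x(\Gamma))$. Let $S$ be their support and $x$ their vector on $H$. If $|H|>q$, replacing $\hat G_\Gamma$ by $G_\Gamma$ loses at most $\epsilon k/2$ in total. If $|H|\le q$, the only region has load $n$ in every solution, so the comparison with the optimum holds for $G_H$ itself. In both cases,
$$|S|+\mu\big(J+I(x)+2qT(\bar x)\big)\le(1+\epsilon)k.$$
This bounds $|S|$. Together with (4), it also shows that $J$, $I(x)$, $I(\bar x)$ and $T(\bar x)$ are all $O(Z/\epsilon^2)$.

Send each client to its anchor, then along the transport from $D$ to $\bar x$, then from $\bar x$ to $x$ by Lemma 6, and finally to a location. With $\beta=36q+14$, inequality (1) gives
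$$\mathrm{cost}^\beta_\varphi(g)\le2Z+T(\bar x)+I(\bar x)+I(x)+J=O(Z/\epsilon^2).$$
The stated ratios follow from Observation 4 and from the choice $\varphi(t)=t^2$. ∎

## 4 Facility Location

We now allow arbitrary opening costs.

**Theorem 8.** *There are absolute constants $\alpha,\beta$ and a polynomial time algorithm that, for every penalty $\varphi$, finds a solution $(S,g)$ with*
$$f(S)+\mathrm{cost}^\beta_\varphi(g)\le\alpha\big(f(S^*)+\mathrm{cost}_\varphi(g^*)\big)$$
*for every solution $(S^*,g^*)$. Consequently, for every anonymous objective $N$, we can minimize $f(S)+N(g)$ within an absolute constant factor.*

The proof has three parts. We first give each client a nearby *home*, allowing the homes to be overloaded. We then open enough further facilities to drain the overload through a network of bounded congestion. Finally, we turn the resulting flow into an assignment.

We start from the usual constraints
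$$\sum_vz_{uv}=1,\qquad0\le z_{uv}\le y_v\le1,\qquad\sum_uz_{uv}\le U_vy_v.\tag{5}$$

### 4.1 Faithful rounding with unequal capacities

A rounding is *faithful* [1] if it bounds the distance of each client in terms of that client's own fractional distance.

**Lemma 9.** *Let $(z,y)$ satisfy (5) with positive rationals $L_v$ in place of $U_v$. Suppose that $z_{uv}>0$ only if $d(u,v)\le r_u$. Then we can find a set $S$ with $f(S)\le3f\cdot y$, and a fractional assignment to $S$ in which each $u$ travels at most $43r_u$ and each $v$ has load at most $12L_v$.*

*Proof.* Choose a *level* $\ell_u$ such that each of the sets $\{v:L_v\ge\ell_u\}$ and $\{v:L_v\le\ell_u\}$ receives at least half of $u$. Let $N_u=\{v:z_{uv}>0,\ L_v\ge\ell_u\}$. Let $\rho_u$ be $r_u$ rounded up to a power of four, with $\rho_u=0$ if $r_u=0$.

*A large facility near every client.* Start with the partition of $\mathcal L$ into singletons. Scan the clients by increasing $\rho_u$, breaking ties by decreasing level. Skip $u$ if $N_u$ meets a part created by a client with the same $\rho_u$. Otherwise, merge all parts meeting $N_u$ into a new part $P_u$. By induction, $P_u$ has diameter at most $4\rho_u$, since the parts being merged have diameter at most $\rho_u$.

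For each $P_u$, require an open location in $P_u$ with $L_v\ge\ell_u$. The vector $2y$ satisfies these covering constraints. The parts $P_u$ form a forest. Delete the constraint of any part that has a descendant of at least the same level, since that constraint is implied.

The remaining levels increase toward the roots. So the constraints containing a given $v$ form an upward path, and the constraint matrix is a network matrix. We obtain an integral cover $S_1$ with $f(S_1)\le2f\cdot y$. Every client $u$, whether skipped or not, now has some $s(u)\in S_1$ with
$$L_{s(u)}\ge\ell_u,\qquad d(u,s(u))\le5\rho_u\le20r_u.$$

*The remaining capacity.* Discard $z_{uv}$ whenever $L_v>\ell_u$. Each client retains at least half of its assignment. For each $v$ still in use, let $u(v)$ be its client of least radius, and write $r'_v=r_{u(v)}$. Put $v$ in the list indexed by $(s,t)$, where $s=s(u(v))$ and $2^t\le L_v<2^{t+1}$. Then $2^t\le L_s$ and $d(v,s)\le21r'_v$.

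Sort each list by increasing $r'_v$. Choose a set $S_2$ that contains at least $\lfloor y(P)\rfloor$ locations from each prefix $P$ of each list. These are interval constraints, so we can ensure $f(S_2)\le f\cdot y$.

For list $(s,t)$, reserve room $2^{t+1}$ at $s$ and at each chosen location. The load of a prefix $P$ is at most $2^{t+1}y(P)$, which is at most the room at $s$ and in $P$. We can therefore move the load of each $v$, in order, to $s$ and to chosen locations no later than $v$. A client $u$ of $v$ travels at most $r_u+42r'_v\le43r_u$.

A location $v$ receives at most $2L_v$ as a member of $S_2$. As a member of $S_1$ it receives at most $\sum_{2^t\le L_v}2^{t+1}\le4L_v$. Restoring each client to a full unit at most doubles these loads. Take $S=S_1\cup S_2$. ∎

This lemma already settles the case of named groups with unequal capacities.

**Theorem 10.** *For every $\epsilon\in(0,1]$, facility location with named groups has a polynomial time $(172/\epsilon)$-approximation that assigns at most $\lceil(1+\epsilon)U_v\rceil$ clients to each location $v$.*

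*Proof.* Minimize the fractional objective subject to (5). Let $R_u=\sum_vd(u,v)z_{uv}$ and $\theta=\epsilon/4$. Discard assignments longer than $R_u/\theta$. Each client loses at most $\theta$. Open $B=\{v:y_v\ge\theta/12\}$.

If a client has less than $\theta$ remaining outside $B$, keep only its assignment to $B$ and rescale it to one. The resulting loads are at most $U_v/(1-2\theta)\le(1+\epsilon)U_v$.

For every other client, keep only its assignment outside $B$ and rescale it to one. Lemma 9 applies to these clients and the locations outside $B$, with openings $12y_v/\theta$ and $L_v=U_v/12$. It gives loads at most $U_v$.

Round the combined assignment within its support, using flow integrality. The opening cost is at most $(144/\epsilon)f\cdot y$, and each client travels at most $172R_u/\epsilon$. ∎

### 4.2 Draining the overload

This step uses no metric, so we state it more generally. Client $u$ has a divisible amount $a_u>0$, and $n=\sum_ua_u$. The unit costs $c_{uv}\in[0,\infty]$ and the rational capacities $U_v\ge0$ are arbitrary.

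A *point* is a pair $(z,y)$ with $z\ge0$, $\sum_vz_{uv}=a_u$ and $0\le y\le1$. Its cost is $f\cdot y+c\cdot z$. It is *admissible* if $y$ is integral and $\sum_uz_{uv}\le U_vy_v$ for all $v$.

Fix $H\subseteq\mathcal L$ and homes $h:X\to H$, and let $D_v=\sum_{h(u)=v}a_u$. We view a matrix $w\ge 0$ indexed by $X\times\mathcal L$ as an undirected multigraph on $\mathcal L$, in which client $u$ *owns* an edge $\{h(u),v\}$ of capacity $w_{uv}$.

**Proposition 11.** *Given $Z>0$ and a point $(z,y)$ of cost at most $Z$, we can find one of the following in polynomial time.*

1. *A linear inequality that holds at all admissible points and fails at $(z,y)$.*
2. *A set $S\supseteq H$ and a matrix $w\ge0$ with $f(S\setminus H)\le1289Z$, $\ c\cdot w=O(Z)$, $\ \sum_vw_{uv}\le80a_u$ for all $u$, and*
$$D(A)\le U(S\cap A)+\partial_w(A)\qquad\text{for all }A\subseteq\mathcal L.\tag{6}$$

The round-or-cut approach goes back to Carr et al. [18]. Opening the heavy facilities first and then routing the leftover demand follows An, Singh and Svensson [5].

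We add facilities greedily, as in submodular cover [19], which ordinarily loses a logarithm. To avoid that loss, we choose facilities in one network, but decide which demand remains unserved in a network with eight times the capacity. Only an eighth of the remaining demand can then interfere with a new facility. As a result, the remaining demand can be charged to the expensive part of an optimal solution.

*Proof.* **Step 1: isolating the unserved demand.** Let $B=H\cup\{v:y_v\ge1/8\}$ and $b_v=D_v-U_v\mathbf 1[v\in B]$. Let $A_0$ maximize $b(A)-8\partial_z(A)$. Comparing $A_0$ with $A_0\cup W$ and with $A_0\setminus W$ gives
$$b(W)\le8z(W,\mathcal L\setminus(A_0\cup W))\qquad\text{for }W\cap A_0=\emptyset,\tag{7}$$
$$8z(W,\mathcal L\setminus A_0)-b(W)\le8z(W,A_0\setminus W)\qquad\text{for }W\subseteq A_0.$$
By the second inequality and (F), there is a flow $\gamma$ inside $A_0$, within the capacities $8z$, such that
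$$e_v:=b_v+(\text{net outflow of }\gamma\text{ at }v)\ \ge\ 8z(\{v\},\mathcal L\setminus A_0)\ \ge\ 0\qquad(v\in A_0).\tag{8}$$
Note that $e(A_0)=b(A_0)\le n$. For $A\subseteq A_0$, write $\zeta(A)=z(A,A_0\setminus A)$.

**Step 2: the stages.** Let $\tau_t=2^tZ/n$. Let $M\geq 1$ be the least integer such that $\tau_{M-1}e_v>640Z$ for every positive $e_v$. It is polynomial in the encoding length of the input and of $(z,y)$.

We run stages $t=0,\dots,M-1$. Stage $t$ starts afresh on a set $A_t\subseteq A_0$. For $R\subseteq A_t\setminus B$, consider the following network on $A_t$.

- Vertex $v$ may supply up to $e_v$.
- Each edge of $z$ inside $A_t$ is free, and has capacity $8z_{uv}$ in each direction.
- Client $u$ with $h(u)\in A_t$ may carry up to $a_u$ in total from $h(u)$ to vertices $v\in A_t$, at unit costs $c_{uv}$.
- Each $v\in R$ has an exit arc to the sink, of capacity $U_v/8$.

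Let $\Pi(R)$ be the largest profit of a flow, where profit is $\tau_t$ times the value minus the cost. For $O$ disjoint from $R$,
$$\Pi(R\cup O)-\Pi(R)\le\sum_{v\in O}\big(\Pi(R+v)-\Pi(R)\big).\tag{9}$$
To see this, view the two optimal flows as circulations. Their difference decomposes into simple cycles, any subfamily of which can be added to the flow for $R$. Each cycle uses at most one exit arc of $O$. The cycles using none have no positive total profit, and those using the arc of $v$ have total profit at most $\Pi(R+v)-\Pi(R)$.

Start with $R=\emptyset$, and add locations while some $v\in A_t\setminus B$ has $\Pi(R+v)-\Pi(R)>f_v$. Call the result $R_t$. Let $\xi_t$ be an acyclic optimal flow for $R_t$, and let $p^t_{uv}$ be the amount that client $u$ carries to $v$ in this flow. Since $f(R_t)\le\Pi(R_t)$,
$$f(R_t)+c\cdot p^t\le\tau_t\,e(A_t).\tag{10}$$

Finally, let $A_{t+1}\subseteq A_t$ maximize
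$$e(A)-U(R_t\cap A)-64\zeta(A)-8\partial_{p^t}(A).\tag{11}$$
The empty set has value zero. So $A=A_{t+1}$ satisfies
$$\tfrac18U(R_t\cap A)+8\zeta(A)+\partial_{p^t}(A)\le\tfrac18e(A).\tag{12}$$

**Step 3: a valid inequality.** We claim that every admissible $(z^*,y^*)$ satisfies
$$\sum_{t<M}\tau_t\Big(\tfrac12e(A_{t+1})-\tfrac98\partial_{z^*}(A_{t+1})-\sum_{v\in R_t\cap A_{t+1}}U_vy^*_v\Big)\le128\,(f\cdot y^*+c\cdot z^*).\tag{13}$$

Send $z^*_{uv}$ from $h(u)$ to $v$ for all $u,v$, and add $\gamma$. With $n^*_v=\sum_uz^*_{uv}$, the net outflow at $v\in A_0$ is
$$e_v+U_v\mathbf 1[v\in B]-n^*_v.$$
Thus a vertex of $A_0\cap B$ supplies at least $e_v$. A vertex of $A_0\setminus B$ can be viewed as supplying $e_v$ and absorbing $n_v^*$.

Decompose this flow into cycles and weighted simple paths, allowing paths with one vertex. Keep paths of total weight exactly $e_v$ starting from each $v\in A_0$. Every kept path ends outside $A_0$ or in $A_0\setminus B$. The weight $\nu_v$ ending at $v\in A_0\setminus B$ is at most $U_vy^*_v$.

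Give a path ending at such a $v$ the *price* $f_v/\nu_v$, plus the costs $c$ of the arcs of $z^*$ on it. The weighted sum of the prices is at most $f\cdot y^*+c\cdot z^*$. Let $K_t$ be the weight of the paths whose price exceeds $\tau_t/64$. Summing a geometric series gives
$$\sum_t\tau_tK_t\le128\,(f\cdot y^*+c\cdot z^*).\tag{14}$$

Fix $t$, and write $A=A_{t+1}$, $E=e(A)$ and $Y=\sum_{v\in R_t\cap A}U_vy^*_v$. By (12), the paths that cross the boundary of $A$ have weight at most
$$\lambda:=\partial_{z^*}(A)+8\zeta(A)\le\partial_{z^*}(A)+E/8.$$
Call a path *good* if it stays in $A$, ends outside $R_t$, and has price at most $\tau_t/64$. Let $G$ be the weight of the good paths. The paths starting in $A$ have weight $E$, so $G\le E$ and
$$E\le\lambda+Y+K_t+G.\tag{15}$$

We now bound $G$. Let $O$ be the set of final vertices of good paths. Each $v\in O$ has $f_v\le\tau_t\nu_v/64$. A path ending in $A$ either starts there or crosses its boundary, so
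$$f(O)\le\tau_t(E+\lambda)/64.$$

Decompose $\xi_t$ into paths. Those that visit $A$ must leave $A$ or exit at $R_t\cap A$. By (12), their weight is at most $E/8$. Scale these paths by $7/8$, and add the good paths scaled by $1/8$.

The new flow is feasible for $R_t\cup O$. Each new exit arc carries at most $\nu_v/8\le U_v/8$. On every other arc used by a good path, all paths of $\xi_t$ visit $A$. The new amount on that arc is therefore a convex combination of two amounts that respect its capacity.

The profit has increased by at least $\frac{\tau_t}{8}\big(\frac{63}{64}G-\frac E8\big)$. By (9) and the stopping rule, the increase is at most $f(O)$. Hence $\frac{63}{64}G\le\frac E4+\frac\lambda8$. Since $G\le E$, we get $G\le\frac{17}{64}E+\frac\lambda8$. Substituting into (15),
$$E\le\tfrac98\partial_{z^*}(A)+Y+K_t+\tfrac{26}{64}E.$$
So the bracket in (13) is at most $K_t$, and (14) proves the claim.

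Inequality (13) is linear in $(z^*,y^*)$. If it fails at $(z,y)$, we return it.

**Step 4: rounding.** Suppose that (13) holds at $(z,y)$. For $A=A_{t+1}$, inequalities (8) and (12) give $\partial_z(A)\le(\frac18+\frac1{64})e(A)$. Since $R_t$ avoids $B$, inequality (12) also gives $\sum_{v\in R_t\cap A}U_vy_v\le e(A)/8$. Each bracket in (13) is thus at least $\frac{111}{512}e(A)\ge e(A)/5$. It follows that
$$\sum_{t<M}\tau_t\,e(A_{t+1})\le640Z.$$
By the choice of $M$, we have $e(A_M)=0$. By (10),
$$\sum_{t<M}\big(f(R_t)+c\cdot p^t\big)\le Z+2\cdot640Z=1281Z.$$

Let $S=B\cup\bigcup_tR_t$. As $f(B\setminus H)\le8Z$, the bound on the opening cost holds.

Let $\Lambda_t=A_t\setminus A_{t+1}$. Form $p$ by keeping, for each $t$, the edges of $p^t$ with both ends in $\Lambda_t$. A home lies in at most one layer $\Lambda_t$, so $\sum_vp_{uv}\le a_u$. Set $w=72z+8p$. Only (6) remains to be checked.

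The function $\Phi(A)=e(A)-64\zeta(A)$ is supermodular on subsets of $A_0$. Fix any $A\subseteq\mathcal L$, and put $W_t=A\cap\Lambda_t$. Supermodularity, followed by the maximality of $A_{t+1}$ in (11), gives
$$\begin{aligned}\Phi(A\cap A_t)-\Phi(A\cap A_{t+1})&\le\Phi(A_{t+1}\cup W_t)-\Phi(A_{t+1})\\&\le U(R_t\cap W_t)+8p^t(W_t,\Lambda_t\setminus W_t).\end{aligned}$$
Sum over $t$, and use $\Phi(A\cap A_M)\le0$:
$$e(A\cap A_0)\le U((S\setminus B)\cap A)+64\zeta(A\cap A_0)+8\partial_p(A).$$
The definition of $e$ gives $b(A\cap A_0)\le e(A\cap A_0)+8\zeta(A\cap A_0)$. Adding (7) for $W=A\setminus A_0$ yields
$$b(A)\le U((S\setminus B)\cap A)+72\partial_z(A)+8\partial_p(A),$$
which is (6). ∎

The admissible points of cost at most $Z$ span a polytope whose vertices have polynomial encoding length. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it, or reports that it is empty, in oracle-polynomial time [20, Theorem 6.4.1]. Our oracle checks the explicit constraints and then calls Proposition 11. A point of the polytope can never be cut off. So if the polytope is nonempty, outcome 2 occurs in polynomial time.

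### 4.3 From flows to assignments

*Proof of Theorem 8.* Run the ellipsoid method with $a_u=1$, including (5) among the explicit constraints.

At a point that satisfies them, restrict each client to its median radius $r_u$ and rescale. Apply Lemma 9 with openings $\min\{1,2y_v\}$ and $L_v=2U_v$, and round the assignment within its support. This gives homes $h:X\to H$ with
$$f(H)\le6Z,\qquad d(u,h(u))\le43r_u,\qquad D_v\le24U_v.$$
Call Proposition 11 with these homes. Its inequalities are valid for any choice of homes, so the homes may change between calls. We eventually obtain $S$ and $w$.

By (6) and (F), there is a family of weighted simple paths within the capacities $w$, such that weight $(D_v-U_v)^+$ starts at each $v\in S$, and weight at most $(U_v-D_v)^+$ ends there. No path starts or ends outside $S$.

These paths may be long, so we cut them. Let $T=1920$. Split each path into $T$ copies of equal weight. In copy $i$, mark the edges whose position is $i$ modulo $T$. Cut the copy at the home of the owner of each marked edge, unless that home is an end of the path. Each resulting piece has at most $T+1$ edges.

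The clients with home $v$ own edges of total capacity at most $80D_v$. So the weight $t_v$ that is cut at $v$ satisfies
$$t_v\le80D_v/T=D_v/24\le\min\{D_v,U_v\}.$$

Each piece will carry clients from its start to its end. The pieces starting at $v$ have weight $(D_v-U_v)^++t_v\le D_v$, so the clients with home $v$ can fill them fractionally. The other $\min\{D_v,U_v\}-t_v$ clients stay at $v$. At most $(U_v-D_v)^++t_v$ clients arrive there. The final load is therefore at most $U_v$.

An edge $\{h(u),v\}$ has length at most $43r_u+d(u,v)$. Each client travels to its home and then along at most $T+1$ edges. With $\beta=44(T+2)$, inequalities (1) and (2) bound the total penalty by
$$\sum_u\varphi(r_u)+\sum_{u,v}w_{uv}\big(\varphi(r_u)+c_{uv}\big)\le162Z+c\cdot w=O(Z).$$
A minimum cost flow gives an integral assignment that is no more expensive.

For an anonymous objective, let $(S^*,g^*)$ be optimal, and guess $F$ between its value and twice its value. Apply the algorithm to $F\varphi$, with $\varphi$ from Observation 4. Then $f(S)\le2\alpha F$ and $\mathrm{cost}_\varphi^\beta(g)\le2\alpha$, so $N(g)=O(N(g^*))$. If the optimum is zero, use $\varphi$ itself. ∎

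### 4.4 Capacities on roads

In *simultaneous source location* [12], we are given an undirected graph with edge capacities $\kappa$ and vertex demands $\Delta_v\ge0$. A set of sources has *congestion $C$* if all demand can be routed to it within the capacities $C\kappa$. By (F), this means that $\Delta(A)\le C\partial_\kappa(A)$ for every set $A$ containing no source. Let $k^*$ be the least number of sources with congestion $1$.

**Theorem 12.** *In polynomial time we can find at most $k^*$ sources with congestion $O(1)$.*

*Proof.* For a vertex set $W$, let $k_W$ be the least number of further sources needed for congestion $1$ when all of $W$ is free. We start with $W=\emptyset$, and stop if $k_W=0$, which is a maximum flow test.

*A first solution.* Give each vertex $v$ two locations. Location $v$ belongs to $H$, is free, and has capacity $\partial_\kappa(\{v\})$. Location $v'$ can hold all clients, and costs $1$, or $0$ if $v\in W$.

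With home $v$, create a client of amount $\Delta_v$ that may use $v$ or $v'$. For each edge $vx$, create another client with home $v$ and amount $\kappa_{vx}$, which may use $v,v',x$ or $x'$. Omit clients of amount zero. Permitted assignments cost zero, and all others cost infinity.

Sources of congestion $1$ give an admissible point, in which the edge clients carry the flow. Run the ellipsoid method with $Z=1,2,\dots$ until outcome 2 occurs. Applying (6) to unions of pairs $\{v,v'\}$, we obtain a set $S$ of at most $1289k_W$ vertices outside $W$ such that $S\cup W$ has congestion $160$.

*Removing sources.* Suppose the current flow has congestion $C$. Let $L_s$ be the demand absorbed at $s\in S$, and drop the sources with $L_s=0$. The *terminals* are the vertices of $S$, together with $W$ contracted to one vertex if it is nonempty. Let $B_s$ be a minimum cut containing $s$ and no other terminal, and let $\lambda_s=\partial_\kappa(B_s)$.

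**Case 1: $L_s\le(C+1)\lambda_s$ for all $s\in S$.** The Lovász–Cherkassky theorem [17] gives a fractional packing of paths between distinct terminals, within the capacities $\kappa$, in which the paths ending at each $s$ have weight $\lambda_s$. We can find it by linear programming.

Partition the terminals into two sides so that, on average over $s\in S$, at least half of the flow of $s$ crosses. The greedy algorithm for weighted maximum cut achieves this. Then at least a third of $S$ sends at least a quarter of its flow across, and at least $|S|/6$ of these sources lie on one side. Close them, and send their loads to the other side along the packing. The congestion becomes at most $C+4(C+1)$.

If Case 1 occurs 40 times in a row, then $|S|\le1289(5/6)^{40}k_W\le k_W$, and we stop.

**Case 2: $L_s>(C+1)\lambda_s$ for some $s$.** Then $\Delta(B_s)\ge L_s-C\lambda_s>\partial_\kappa(B_s)$. Every solution of congestion $1$ therefore has a source in $B_s$, and so $k_{W\cup B_s}\le k_W-1$. Open $s$ permanently, add $B_s$ to $W$, and start again with a new first solution.

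*The output.* Return the permanent sources and the final set $S$, taking $S=\emptyset$ if $k_W=0$. There are at most $k^*$ sources. Every flow considered above has congestion at most an absolute constant $C_0$.

For each permanent source $s$, a maximum flow from $s$ to the other terminals saturated the boundary of $B_s$. Reversing it routes the full capacity of every boundary edge to $s$, inside $B_s$, with congestion $1$.

Route the demand of $B_s$ along the flow that was current when $s$ was opened, and turn it back toward $s$ when it first reaches the boundary. This has congestion at most $2C_0$ inside $B_s$. Route the demand outside $W$ along the final flow. When it first enters some $B_s$, continue it to $s$ in the same way. The sets $B_s$ are disjoint, so the total congestion is at most $3C_0$. ∎

## 5 Hardness for named groups

The proof of Theorem 8 sends flow along edges in either direction. This is possible because all clients measure distance in the same way. Named groups of different sizes destroy that symmetry, and let us build one-way roads.

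**Theorem 13.** *Assume P ≠ NP, and consider named groups with equal hard capacities.*

1. *For some $c>0$, facility location has no polynomial time $(c\log n)$-approximation.*
2. *Clustering with at most $k$ centers from $\mathcal L$ has no polynomial time $n^{1/10}$-approximation.*

*If distances are squared in the group costs, both statements hold with just two groups.*

*Proof.* Let $j\in\{1,2\}$ be the exponent on distances. Take a set cover instance with $N\ge2$ elements and $I\ge N$ incidences, and let $Q=(NI)^2$.

Create a vertex $a_e$ for each element, a vertex $b_s$ for each set, and one further vertex $o$. For each incidence $e\in s$, join $a_e$ to $b_s$ by a *road* with $Q^3$ internal vertices. The edge at $a_e$ has length $Q^2$, and the other edges have length $1$. Join $o$ to each $b_s$ by an edge of length $Q^3$. Use the shortest path metric.

Place one location at each internal road vertex, one at each $b_s$, and $Q^{2j}-1$ at $o$. All capacities equal $N$. There are three kinds of clients:

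- $N$ *residents* at each internal road vertex;
- one *visitor* at each $a_e$;
- $N(Q^{2j}-1)$ *fillers* at $o$.

The visitors and fillers form one group, of size $NQ^{2j}$. If $j=1$, each resident forms a separate group. If $j=2$, all $NIQ^3$ residents form one group. Let $k_0$ be the number of locations other than the $b_s$.

Given a cover, open its vertices $b_s$ and the other $k_0$ locations. Each visitor steps onto a road leading to a covering set. One resident at each vertex of that road moves one step forward. Every group then has cost at most $1$.

Conversely, suppose that every group has cost less than $Q/(NI)=NI$. Then each resident travels less than $Q^2$, and each visitor or filler travels less than $Q^3$. So the fillers occupy all locations at $o$, and each visitor is served on one of its own roads.

Let $T_s$ consist of $b_s$ and the internal vertices of the roads leading to it. Every edge leaving $T_s$ has length at least $Q^2$, so its residents stay inside. They need $|T_s|-1$ open locations. If $T_s$ also serves a visitor, then all of $T_s$ is open. The sets $s$ for which this happens form a cover. Its size is at most the number of open vertices $b_s$, and also at most $|S|-k_0$.

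For statement 1, give each $b_s$ opening cost $1$, and make the other locations free. If the smallest cover has size $\sigma\le N$, then $\mathrm{Opt}\le2\sigma$. For $\alpha<N/2$, an $\alpha$-approximation has value less than $N^2\le NI$, and so yields a cover of size at most $2\alpha\sigma$. Set cover with polynomially many sets is NP-hard to approximate within $c'\log N$ for some $c'>0$ [21]. Since $n$ is polynomial in $N$, the statement follows.

For statement 2, take $k=k_0+\sigma$. The optimum is at most $1$ if there is a cover of size at most $\sigma$, and at least $NI=\sqrt Q$ otherwise. Finally, $n<Q^5$. ∎

In particular, unless P = NP, no efficiently solvable relaxation has an efficient faithful rounding with constant factors under hard capacities.

## 6 Conclusion

Hard capacities are compatible with constant factor fairness guarantees when the objective treats clients symmetrically. For named groups, a little spare capacity suffices, and in general it is necessary.

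We have not removed the extra $\epsilon k$ centers from Theorem 5, nor found the exact approximation threshold for named groups under hard capacities. It would also be useful to reduce the loss in opening cost in Theorem 8 to $1+\epsilon$, and to bring the constants into a practical range.

## References

[1] M. Abbasi, A. Bhaskara, S. Venkatasubramanian. Fair clustering via equitable group representations. FAccT 2021. arXiv:2006.11009.

[2] M. Ghadiri, S. Samadi, S. Vempala. Socially fair k-means clustering. FAccT 2021.

[3] Y. Makarychev, A. Vakilian. Approximation algorithms for socially fair clustering. COLT 2021.

[4] M. Pál, É. Tardos, T. Wexler. Facility location with nonuniform hard capacities. FOCS 2001.

[5] H.-C. An, M. Singh, O. Svensson. LP-based algorithms for capacitated facility location. FOCS 2014.

[6] Z. Abrams, A. Meyerson, K. Munagala, S. Plotkin. On the integrality gap of capacitated facility location. CMU technical report, 2002.

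[7] H.-C. An, A. Bhaskara, C. Chekuri, S. Gupta, V. Madan, O. Svensson. Centrality of trees for capacitated k-center. Mathematical Programming, 2015.

[8] S. Li. Approximating capacitated k-median with (1+ε)k open facilities. SODA 2016.

[9] H. Dai, S. Li. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348.

[10] K. Cheng, G. Mo, H. Ding. Constant-factor approximation for capacitated clustering in low dimension with (1+ε)k centers. arXiv:2610.40625.

[11] H. Dai, S. Li, S. Peng. On tight FPT time approximation algorithms for k-clustering problems. arXiv:2512.04614.

[12] K. Andreev, C. Garrod, B. Maggs, A. Meyerson. Simultaneous source location. APPROX 2004.

[13] T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML 2018.

[14] D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019.

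[15] J.-H. Lin, J. Vitter. Approximation algorithms for geometric median problems. Information Processing Letters, 1992.

[16] D. Shmoys, É. Tardos, K. Aardal. Approximation algorithms for facility location problems. STOC 1997.

[17] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[18] R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.

[19] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica, 1982.

[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[21] R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC 1997.
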